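# Source and Relay Precoding Within Four Bits per Antenna of the Global Optimum for Cooperative MIMO-AF Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the multiple-input multiple-output (MIMO) amplify-and-forward (AF) system with a direct link, in which the source transmits in a first phase and the relay in a second. Let $n$ be the largest number of antennas at a node, and let both relay hops be known. We prove that joint source and relay precoding reduces to a convex program at a cost of less than $4n$ bits per two-phase channel use, for all channels and sum-power limits. Every linear scheme, of any block length, is matched within this gap by an isotropic source and a relay matrix with fixed magnitudes and random phases. The same magnitudes work for all direct links simultaneously. With full channel knowledge, this yields a randomized polynomial-time design that approximates the whole trade-off between rate and consumed power. By contrast, the usual closed-form relay structures can lose arbitrarily many bits with two antennas. When the source and relay know nothing about the direct link, the smallest possible worst-case loss is of order $n\log\log n$, and an explicit random precoder attains this order.

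**Index Terms**—Amplify-and-forward, MIMO, direct link, energy efficiency, constant gap, stable polynomials.

## I. INTRODUCTION

The spectral efficiency and energy efficiency (EE) of a MIMO-AF system depend on two precoders, one at the source node (SN) and one at the relay node (RN). If the destination node (DN) cannot hear the SN, the optimal relay precoder diagonalizes the two hops [1], [2]. A direct link breaks this structure. The relay's power is then governed by the covariance of what it receives, while its usefulness is governed by that covariance conditioned on what the DN has already heard. The two matrices need not commute.

Tang and Hua [1] left this case open; see also the survey [3]. Héliot and Tafazolli [4] minimize the energy per bit by alternating between a closed-form source update and a numerical relay update. They note that the joint optimum is not guaranteed. They also give a low-complexity relay precoder built on the eigenvectors of the conditional covariance. The same structure is stated in [5] to be rate-optimal for an isotropic source, which Proposition 5 below disproves. Exact results exist for single antennas [6], and for parallel channels with fixed-gain unitary processing [7].

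Constant-gap approximations are known for the capacity of MIMO relay channels [8], [9]. They use nonlinear relays, whose rates can exceed those of AF by any amount. We know of no earlier efficient design whose distance from the AF optimum is bounded independently of the channels.

This paper gives such a design. Its main result, Theorem 1, shows that one concave function describes all linear schemes to within four bits per antenna. Because the description holds for all direct links at once, it also covers partial channel state information (CSI) on that link. Partial CSI is proposed as future work in [4].

The converse rests on an exact monotonicity property of the source covariance. The achievability proof uses Gurvits's inequality for stable polynomials [10], [11], Barvinok's row-by-row analysis of random determinants [12], and an inequality of König [13]. The saddle-point form of our program follows the relaxation of Nikolov and Singh for determinant maximization [14]. Random relay matrices have been used before to obtain diversity [15].

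Section II sets out the model. Section III gives the convex description and the algorithm. Section IV examines existing precoder structures and the value of direct-link CSI, and Section V concludes. The longer proofs are in the Appendix.

*Notation:* For a matrix $A$, we write $|A|$, $A^\dagger$, $A^+$ and $\|A\|$ for the determinant, conjugate transpose, pseudo-inverse and operator norm. An empty determinant equals one. The symbol $\preceq$ denotes the positive semidefinite order. For $A,B\succeq0$, put $f(A,B)=\ln|I+AB|=f(B,A)$. Rates are per two-phase channel use, and are in nats unless bits are specified.

## II. COOPERATIVE MIMO-AF FRAMEWORK

### A. System Model

The SN sends a circular Gaussian vector $x$ with covariance $Q$, and the RN applies a matrix $G$. The received signals are

$$y_0=H_0x+z_0,\qquad y_1=H_1x+z_1,\qquad y_2=H_2Gy_1+z_2,$$

with independent white Gaussian noises. The DN observes $(y_0,y_2)$ and knows all channels and precoders. Throughout, the SN and RN know $H_1$ and $H_2$.

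Three normalizations lose no generality. We pad the channels with zeros to size $n\times n$. We rescale so that all noise variances are one and both power limits are $n$. Finally, we use the singular vectors of the two hops as coordinates, so that

$$H_1=\operatorname{diag}(\sqrt{a_1},\dots,\sqrt{a_n}),\qquad H_2=\operatorname{diag}(\sqrt{h_1},\dots,\sqrt{h_n}).$$

The matrix $H_0$ remains arbitrary. Define

$$J=I+H_0^\dagger H_0,\qquad F=H_2G,\qquad M=F^\dagger(I+FF^\dagger)^{-1}F.$$

The covariance of $y_1$ is $\Sigma_Q=I+H_1QH_1^\dagger$. Its conditional covariance given $y_0$ is denoted by $\Upsilon_Q$, and $I\preceq\Upsilon_Q\preceq\Sigma_Q$. The rate has two equivalent forms [4, eq. (1)]:

$$R(Q,G)=f(Q,H_0^\dagger H_0+H_1^\dagger MH_1),\tag{1}$$

$$R(Q,G)=f(Q,H_0^\dagger H_0)+f(\Upsilon_Q,F^\dagger F)-f(I,F^\dagger F).\tag{2}$$

The transmit powers are $P_{\rm SN}=\operatorname{tr}Q$ and $P_{\rm RN}(Q,G)=\operatorname{tr}(G\Sigma_QG^\dagger)$.

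### B. Linear Schemes and Energy per Bit

We compare against more than single precoder pairs. A *linear scheme* consists of a block length $k$ and a random pair $(Q,G)$ of $kn\times kn$ matrices, used on the channels $H_\ell\otimes I_k$. Its rate is $\mathbb E R(Q,G)/k$. Its average powers $\mathbb EP_{\rm SN}/k$ and $\mathbb EP_{\rm RN}/k$ must be at most $n$. This allows time sharing, bursty transmission and relay processing across symbols, as in [6].

Let $C(H_0)$ be the supremum of the rates of all linear schemes. It is at least the global optimum over single pairs.

When discussing energy, we return to physical units and use the model of [4]:

$$P_\Sigma=P_c+\Delta_{\rm SN}P_{\rm SN}+\Delta_{\rm RN}P_{\rm RN},\qquad E_b=P_\Sigma/R.$$

Here $P_c>0$ is the circuit power, $\Delta_{\rm SN},\Delta_{\rm RN}>0$ are amplifier inefficiencies, and $R$ is in bits.

## III. CONSTANT-GAP SOURCE AND RELAY PRECODING

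A *profile* is an element of the polytope

$$\mathcal V=\Big\{v\in\mathbb R_+^{n\times n}:\ \sum_{i,j}(1+a_j)v_{ij}\le n,\quad \sum_{i,j}h_iv_{ij}\le n\Big\}.$$

A profile defines the random relay matrix

$$(G_v)_{ij}=\sqrt{v_{ij}}\,\xi_{ij},$$

where the $\xi_{ij}$ are independent and uniform on the complex unit circle. The first constraint makes $(I,G_v)$ feasible for every choice of phases. The second limits the noise forwarded to the DN.

For $d\in(0,\infty)^n$, define

$$\varphi(v,d)=\ln|J+\operatorname{diag}d|+\sum_i\ln\Big(1+\sum_j\frac{h_ia_jv_{ij}}{d_j}\Big),\qquad V(v,H_0)=\inf_d\varphi(v,d).\tag{3}$$

As an infimum of concave functions, $V$ is concave in $v$.

**Theorem 1:** Fix any $H_1$ and $H_2$.

(a) For every linear scheme there is one profile $v\in\mathcal V$ such that, for all $H_0$, the rate of the scheme is at most $V(v,H_0)+n/e$.

(b) For every $v\in\mathcal V$ and every $H_0$,

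$$\mathbb E R(I,G_v)\ge V(v,H_0)-(1+2\ln2)n.$$

Moreover, $R(I,G_v)\le V(v,H_0)$ for every choice of phases.

Hence every linear scheme can be replaced by some $(I,G_v)$ whose average rate, for all $H_0$ simultaneously, is smaller by at most $\gamma n$, where

$$\gamma=\frac1e+1+2\ln2\ \text{ nats}<3.98\ \text{bits}.$$

Parts (a) and (b) are proved in Sections III-A and III-B.

### A. Source Precoding

Increasing $Q$ forces the relay to reduce its gain. It may also make the relay spend power on signal components that the DN already knows. The next proposition shows that the relay can always compensate, without knowing the direct link. Propositions 1 and 2 hold in every dimension, so they apply to blocks.

**Proposition 1:** Let $Q'\succeq Q$. For every $G$ there is a matrix $G'$, not depending on $H_0$, such that

$$P_{\rm RN}(Q',G')\le P_{\rm RN}(Q,G),\qquad R(Q',G')\ge R(Q,G)\quad\text{for all }H_0.$$

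The proof is in Appendix A.

**Proposition 2:** For every $(Q,G)$ there is a matrix $\tilde G$, not depending on $H_0$, such that

$$P_{\rm RN}(I,\tilde G)\le P_{\rm RN}(Q,G),\qquad \|H_2\tilde G\|\le1,$$

and, with $E=H_2\tilde GH_1$,

$$R(Q,G)\le\ln|J+E^\dagger E|+\frac{\operatorname{tr}Q}{e}\quad\text{for all }H_0.$$

The proof is in Appendix B.

*Proof of Theorem 1(a):* For any matrix $E$ and any $D=\operatorname{diag}d\succ0$,

$$
\begin{aligned}
|J+E^\dagger E|&\le|J+D+E^\dagger E|=|J+D|\,|I+E(J+D)^{-1}E^\dagger|\\
&\le|J+D|\prod_i\Big(1+\sum_j\frac{|E_{ij}|^2}{d_j}\Big).
\end{aligned}\tag{4}
$$

The last step uses $(J+D)^{-1}\preceq D^{-1}$ and Hadamard's inequality.

Apply Proposition 2 to each realization of the scheme. Index the rows and columns of $\tilde G$ by mode and time, and set

$$v_{ij}=\frac1k\,\mathbb E\sum_{t,s=1}^k|\tilde G_{(i,t),(j,s)}|^2.$$

The power bound gives the first constraint of $\mathcal V$. The bound $\|H_2\tilde G\|\le1$, in dimension $kn$, gives the second. This profile does not depend on $H_0$.

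Now use (4) with $J\otimes I_k$ and $D\otimes I_k$. Jensen's inequality, over the time index and the realization, gives

$$\frac1k\mathbb E R(Q,G)\le\varphi(v,d)+\frac ne.$$

Take the infimum over $d$. ∎

### B. Relay Precoding

A *matching* $\mu$ is a possibly empty set of pairs $(i,j)$ in which no row index $i$ and no column index $j$ is repeated. Let $J[\mu]$ be the principal submatrix of $J$ on the column indices that $\mu$ does not use. Define

$$N(v)=\sum_\mu|J[\mu]|\prod_{(i,j)\in\mu}h_ia_jv_{ij}.\tag{5}$$

**Proposition 3:** For every $v\in\mathcal V$ and every $H_0$,

$$\mathbb E R(I,G_v)\ge\ln N(v)-2n\ln2,\qquad \ln N(v)\ge V(v,H_0)-n.$$

The proof is in Appendix C.

*Proof of Theorem 1(b):* Proposition 3 gives the lower bound. Since $M\preceq F^\dagger F$, equation (1) gives $R(I,G_v)\le\ln|J+E^\dagger E|$ with $E=H_2G_vH_1$. The upper bound then follows from (4). ∎

From here on we also use the variables

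$$w_{ij}=(1+a_j+h_i)v_{ij},\qquad \kappa_{ij}=\frac{a_jh_i}{1+a_j+h_i}.$$

Thus $h_ia_jv_{ij}=w_{ij}\kappa_{ij}$, where $\kappa_{ij}$ is the signal-to-noise ratio (SNR) of a scalar AF link. For $v\ge0$,

$$\sum_{i,j}w_{ij}\le n\ \Longrightarrow\ v\in\mathcal V\ \Longrightarrow\ \sum_{i,j}w_{ij}\le2n.\tag{6}$$

### C. Joint Source and Relay Design

---

**Algorithm 1: Joint precoding with full CSI and failure probability $\delta$**

1. Normalize the channels as in Section II-A.
2. Find $v\in\mathcal V$ that maximizes $V(v,H_0)$ to within $0.008n$.
3. Draw $\lceil240\ln(1/\delta)\rceil$ independent copies of $G_v$.
4. Return $Q=I$ and the copy with the largest rate.

---

We count arithmetic operations, elementary functions, random phases and the two singular value decompositions as primitive steps.

**Theorem 2:** Algorithm 1 returns a feasible single-symbol precoder pair. With probability at least $1-\delta$, its rate is within $4n$ bits of $C(H_0)$. The number of steps is polynomial in $n$, $\ln(1/\delta)$ and $\ln K$, where $K=1+\max_{i,j}\kappa_{ij}$.

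*Proof:* Put $c=1+2\ln2$. By Theorem 1(b), the deficit $V-R(I,G_v)$ is nonnegative and has mean at most $cn$. By Markov's inequality, it is at most $(c+0.01)n$ with probability at least $0.01/(c+0.01)>1/240$. Some draw therefore succeeds with probability at least $1-\delta$. By Theorem 1(a), the total loss is then at most $(\gamma+0.018)n<4n\ln2$.

For Step 2, restrict each $d_j$ to $[\eta,K/\eta]$, with $\eta=10^{-3}$. Raising small coordinates to $\eta$ increases $\varphi$ by at most $n\eta$, because $J\succeq I$. Lowering large coordinates to $K/\eta$ increases it by at most $2n\eta$, by (6). The restriction thus changes $V$ by at most $0.003n$.

The function $\varphi$ is concave in $w$. It is convex in $u=\ln d$, since $e^\varphi$ is a sum of monomials in $d_j^{\pm1}$ with nonnegative coefficients. On the restricted domain, its partial derivatives are bounded by $K/\eta$ in $w$ and by $n$ in $u$. The $u$-domain is a box, and the $w$-domain lies between the two simplices in (6). The ellipsoid method [16] therefore solves the inner and outer problems to the required accuracy within the stated bound. ∎

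**Corollary 1:** Assume full CSI, and fix $\epsilon,\delta\in(0,1)$. A randomized algorithm produces a list of feasible precoder pairs with the following property, with probability at least $1-\delta$. For every feasible linear scheme with rate $R$ bits and consumption $P_\Sigma$, some listed pair has rate at least $R-4n$ bits and consumption at most $(1+\epsilon)P_\Sigma$. In particular, the best listed pair satisfies

$$E_b\le\frac{1+\epsilon}{1-4n/R}\cdot\frac{P_\Sigma}{R}\qquad\text{whenever }R>4n.$$

The cost is polynomial in $1/\epsilon$, in $\ln(2+\Delta P^{\max}/P_c)$ for each node, and in the parameters of Theorem 2 at the power limits $P^{\max}$.

*Proof:* For each node, take the budgets $P^{\max}(1+\epsilon)^{-t}$ for $t=0,1,\dots$, ending at the first budget $P$ with $\Delta P\le\epsilon P_c/2$. Run Algorithm 1 on all pairs of budgets, with $\delta$ divided by their number.

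Rounding a scheme's average power $P$ up to this grid gives a budget $P'$ with $\Delta P'\le(1+\epsilon)\Delta P+\epsilon P_c/2$. Apply Theorem 2 at the rounded budgets. ∎

## IV. CONSEQUENCES AND DISCUSSION

### A. Mode Splitting and Existing Precoders

The optimum has a simple approximate form. Some eigenmodes of the first hop are relayed, and the others are left to the direct link. Define

$$B(H_0)=\max_\mu\ \ln\Big(|J[\mu]|\prod_{(i,j)\in\mu}\kappa_{ij}\Big).$$

**Proposition 4:** For all channels,

$$B(H_0)\le C(H_0)\le B(H_0)+(1/e+1+\ln3)n.$$

The gap is below $3.6n$ bits. A single pair with $Q=I$ achieves at least $B(H_0)$.

*Proof:* Put $G_{ij}=(1+a_j)^{-1/2}$ on $\mu$, and zero elsewhere. This is feasible, and $H_1^\dagger MH_1$ is diagonal with entry $\kappa_{ij}$ at each matched column $j$. Expanding (1) in principal minors gives the lower bound.

By (5) and (6),

$$N(v)\le e^B\prod_i\Big(1+\sum_jw_{ij}\Big)\le3^ne^B.$$

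Proposition 3 and Theorem 1(a) give the upper bound. ∎

The maximum defining $B$ is combinatorial, and Algorithm 1 avoids computing it. The usual closed forms cannot replace it.

**Proposition 5:** Let $n=2$, $\rho\ge1$, and

$$H_0=\begin{pmatrix}\rho&-\sqrt\rho\\0&0\end{pmatrix},\qquad H_1=\operatorname{diag}(2\rho,\sqrt\rho),\qquad H_2=\operatorname{diag}(\sqrt\rho,0).$$

A feasible pair with $Q=I$ achieves at least $\ln(\rho^3/3)$. However, a feasible pair $(Q,G)$ has rate at most $\ln(50\rho^2)$ if the first row of $G$ is a multiple of $u^\dagger$, where $u$ is

- a dominant eigenvector of $H_1H_1^\dagger$ or of $H_1QH_1^\dagger$, or
- any eigenvector of $\Upsilon_Q$.

The proof is in Appendix D. The first case is the classical ordered singular-vector structure. The second contains the low-complexity precoder of [4, eq. (38)] and the precoder of [5, Th. 1], with any ordering of their modes. Indeed, the matrix diagonalized in [5] equals $I-\Upsilon_I^{-1}$.

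These structures lose at least one third of the rate as $\rho\to\infty$, even if the source covariance and the power allocation are optimized globally.

### B. Partial or Absent CSI of the Direct Link

**Corollary 2:** Suppose that the scheme must be chosen knowing only a set $\mathcal H$ containing $H_0$, or only a law of $H_0$ with $\mathbb E\ln|J|<\infty$. Let $v$ solve the corresponding concave maximization problem,

$$\max_{v\in\mathcal V}\ \inf_{H_0\in\mathcal H}V(v,H_0)\qquad\text{or}\qquad\max_{v\in\mathcal V}\ \mathbb E V(v,H_0).$$

Then $(I,G_v)$, with fresh phases at each use, is within $\gamma n$ of the best worst-case or ergodic rate, respectively, of any linear scheme.

*Proof:* The profile in Theorem 1(a) does not depend on $H_0$. Both parts of the theorem therefore survive an infimum or an expectation over $H_0$. ∎

It remains to compare an uninformed relay with a fully informed one. Define

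$$\Lambda_n=\sup_{H_1,H_2}\ \inf_{\text{linear schemes}}\ \sup_{H_0}\ \big[C(H_0)-\text{rate of the scheme at }H_0\big].$$

The SNR is unrestricted here, and the modes worth forwarding depend on $H_0$. Nevertheless, $\Lambda_n$ is finite.

Sort the $2n$ numbers $1+a_1,\dots,1+a_n,h_1,\dots,h_n$ in one nonincreasing list, breaking ties arbitrarily. Let $\ell_{ij}\ge1$ be the distance between the positions of $h_i$ and $1+a_j$. Set

$$v^\circ_{ij}=\frac{1}{2(1+\ln n)\,\ell_{ij}\,(1+a_j+h_i)}.\tag{7}$$

For fixed $i$, each distance occurs at most twice, so $\sum_j1/\ell_{ij}\le2(1+\ln n)$. By (6), $v^\circ\in\mathcal V$.

**Theorem 3:** For all $H_0,H_1,H_2$, the profile (7) satisfies

$$C(H_0)-\mathbb E R(I,G_{v^\circ})\le n\ln(1+\ln n)+7.3n.$$

Conversely, as $n\to\infty$,

$$\Lambda_n\ge\frac n4\ln\ln n-O(n).$$

Thus $\Lambda_n=\Theta(n\ln\ln n)$.

The two bounds are proved in Appendices E and F. The double logarithm arises because the best matching may join modes at any of about $\log n$ distance scales. An uninformed relay must divide its power among all of them.

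## V. CONCLUSION

When both relay hops are known, one concave function describes cooperative MIMO-AF precoding to within $4n$ bits. This gives a global guarantee for an efficient joint design under full CSI, and convex programs under partial CSI of the direct link. It also fixes the order of the worst-case loss when that CSI is absent. The guarantees are additive, so they are most informative at high rates. We do not claim that the constants are the best possible.

## APPENDIX

### A. Proof of Proposition 1

For $0\preceq A\preceq A'$ and $S\succ0$,

$$f(A',S)-f(A,S)=\int_0^1\operatorname{tr}\Big[(A'-A)\big(A+t(A'-A)+S^{-1}\big)^{-1}\Big]dt.\tag{8}$$

This increment is nonnegative and nondecreasing in $S$. By continuity, both properties hold for $S\succeq0$.

Put

$$X=F\Sigma_QF^\dagger,\qquad X'=F\Sigma_{Q'}F^\dagger,\qquad T=X^{1/2}(X'^{1/2})^+.$$

Since $X\preceq X'$, we have $T^\dagger T\preceq I$ and $TX'T^\dagger=X$. Define $F'=TF$ and $G'=H_2^+F'$. The range of $F'$ lies in that of $H_2$, so $H_2G'=F'$. As $H_2^+H_2$ is an orthogonal projection,

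$$P_{\rm RN}(Q',G')=\operatorname{tr}\big(H_2^+X(H_2^+)^\dagger\big)\le P_{\rm RN}(Q,G).$$

Let $\lambda=\ln|I+X'|-\ln|I+X|$. By (1) and (8), deleting $H_0^\dagger H_0$ cannot increase the gain obtained by raising $Q$. Hence

$$R(Q',G)-R(Q,G)\ge f(Q',H_1^\dagger MH_1)-f(Q,H_1^\dagger MH_1)=\lambda.$$

Next put $Z=F^\dagger F$ and $Z'=F'^\dagger F'\preceq Z$. By (2), (8) and $\Upsilon_{Q'}\preceq\Sigma_{Q'}$,

$$
\begin{aligned}
R(Q',G)-R(Q',G')&\le f(Z,\Upsilon_{Q'})-f(Z',\Upsilon_{Q'})\\
&\le f(Z,\Sigma_{Q'})-f(Z',\Sigma_{Q'})=\lambda.
\end{aligned}
$$

Subtracting gives $R(Q',G')\ge R(Q,G)$. ∎

### B. Proof of Proposition 2

Obtain $Q'$ from $Q$ by raising every eigenvalue below one to one. Then $Q'\succeq Q$ and $Q'\succeq I$. Also $\ln|Q'|\le\operatorname{tr}Q/e$, because $\ln q\le q/e$.

Take $G'$ from Proposition 1. For $S\succeq0$, we have $|I+Q'S|=|Q'|\,|Q'^{-1}+S|\le|Q'|\,|I+S|$. Together with $\Sigma_I\preceq\Sigma_{Q'}$, this gives

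$$R(Q,G)\le R(I,G')+\operatorname{tr}Q/e,\qquad P_{\rm RN}(I,G')\le P_{\rm RN}(Q,G).$$

Put $F'=H_2G'$, $A=(I+F'F'^\dagger)^{-1/2}$ and $Y=F'\Sigma_IF'^\dagger$. The polar decomposition of $Y^{1/2}A$ gives a unitary $U$ with

$$UAYAU^\dagger=Y^{1/2}A^2Y^{1/2}\preceq Y.$$

Let $\tilde F=UAF'$. Then $\tilde F\Sigma_I\tilde F^\dagger\preceq Y$, so the range of $\tilde F$ lies in that of $H_2$. The matrix $\tilde G=H_2^+\tilde F$ therefore satisfies $H_2\tilde G=\tilde F$ and

$$P_{\rm RN}(I,\tilde G)\le\operatorname{tr}\big(H_2^+Y(H_2^+)^\dagger\big)\le P_{\rm RN}(I,G').$$

Finally,

$$\tilde F^\dagger\tilde F=F'^\dagger(I+F'F'^\dagger)^{-1}F'\preceq I.$$

Thus $\|\tilde F\|\le1$, and (1) gives $R(I,G')=\ln|J+E^\dagger E|$. ∎

### C. Proof of Proposition 3

We use two published inequalities.

*König's inequality [13].* For independent uniform phases $\xi_j$, complex coefficients $c_j$ and $0<p<1$,

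$$\Big(\mathbb E\Big|\sum_jc_j\xi_j\Big|^p\Big)^{1/p}\ge\|c\|_2\min\left\{\Gamma(1+\tfrac p2)^{1/p},\ \sqrt2\left(\frac{\Gamma(\frac{p+1}2)}{\sqrt\pi\,\Gamma(1+\frac p2)}\right)^{1/p}\right\}.$$

As $p\downarrow0$, the two constants tend to $0.749\ldots$ and $1/\sqrt2$. Hence, for $c\ne0$,

$$\mathbb E\ln\Big|\sum_jc_j\xi_j\Big|^2\ge\ln\sum_j|c_j|^2-\ln2.\tag{9}$$

*Gurvits's inequality [10].* Suppose that $p(z_1,\dots,z_n)$ has nonnegative coefficients and does not vanish when all $\operatorname{Im}z_j>0$. Then its coefficient of $z_1\cdots z_n$ is at least

$$e^{-n}\inf_{z>0}\frac{p(z)}{z_1\cdots z_n}.\tag{10}$$

This form, which does not require homogeneity, is [11, Th. 1.1] with $q=z_1\cdots z_n$.

*1) Forwarded noise:* Put $F=H_2G_v$, $E=FH_1$, $\Omega=I+FF^\dagger$ and $W=|J+E^\dagger E|$. Then

$$R(I,G_v)=\ln|J|+\ln|\Omega+EJ^{-1}E^\dagger|-\ln|\Omega|\ge\ln W-n\ln2.$$

Here we used $\Omega\succeq I$, and $|\Omega|\le2^n$, which follows from $\operatorname{tr}\Omega\le2n$.

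*2) The expected logarithm:* Let $W_i$ be the conditional expectation of $W$ given the first $i$ rows of $E$. By the matrix determinant lemma, $W$ is a positive constant plus a positive semidefinite quadratic form in row $i$. Averaging over later rows preserves this property.

Fix the earlier rows. We can then write $W_i=\sum_sY_s$, where each $Y_s$ is a positive constant or the squared modulus of a nonzero linear form in the phases of row $i$. Their means $m_s$ sum to $W_{i-1}$. Concavity of the logarithm gives

$$\ln\frac{W_i}{W_{i-1}}\ge\sum_s\frac{m_s}{W_{i-1}}\ln\frac{Y_s}{m_s}.$$

By (9), the right side has conditional mean at least $-\ln2$. Summing over $i$ yields

$$\mathbb E\ln W\ge\ln\mathbb EW-n\ln2.$$

*3) The expected determinant:* Expand $|J+E^\dagger E|$ in complementary minors, and apply Cauchy–Binet to the minors of $E^\dagger E$. Each resulting term contains the phase monomial of one matching and the conjugate monomial of another. Monomials of distinct matchings are orthogonal, so only equal matchings survive the expectation. Their coefficients are those in (5). Thus $\mathbb EW=N(v)$, which proves the first inequality.

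*4) Comparison with $V$:* Consider

$$p(z)=|I+J\operatorname{diag}z|\prod_i\Big(1+\sum_jh_ia_jv_{ij}z_j\Big).$$

Its coefficients are nonnegative, and its coefficient of $z_1\cdots z_n$ is $N(v)$. If all $\operatorname{Im}z_j>0$, then $J^{-1}+\operatorname{diag}z$ has positive definite imaginary part and is invertible. The linear factors do not vanish either. Finally, $p(z)/(z_1\cdots z_n)=e^{\varphi(v,d)}$ when $z_j=1/d_j$. Inequality (10) gives $N(v)\ge e^{V-n}$. ∎

### D. Proof of Proposition 5

For the achievable rate, take $\mu=\{(1,2)\}$ in Proposition 4. Then $|J[\mu]|=1+\rho^2$ and $\kappa_{12}\ge\rho/3$.

For the upper bound, normalize $\|u\|_2=1$. Put $t=x_1-x_2/\sqrt\rho$. The direct link observes $\rho t$ in unit noise, and $\operatorname{Var}t\le4$ because $\operatorname{tr}Q\le2$. The relayed observation is scalar, with SNR $s\le2\rho$. Equation (2) and the chain rule give, respectively,

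$$e^R\le(1+4\rho^2)\,u^\dagger\Upsilon_Qu,\tag{11}$$

$$e^R=(1+s)\big(1+\rho^2\operatorname{Var}(t\mid y_2)\big).\tag{12}$$

Suppose first that $|u_1|\ge|u_2|$. The forwarded signal is a multiple of $\zeta=x_1+cx_2$, with $|c|\le1/(2\sqrt\rho)$. Hence $\operatorname{Var}(t\mid\zeta)\le\operatorname{Var}(t-\zeta)\le9/(2\rho)$. Splitting $t$ into its projection on $\zeta$ and an independent remainder gives

$$\operatorname{Var}(t\mid y_2)\le\frac9{2\rho}+\frac4{1+s}.\tag{13}$$

By (12), $e^R\le21\rho^2$. This covers the dominant eigenvector of any Hermitian $2\times2$ matrix whose first diagonal entry exceeds its second, including $H_1H_1^\dagger$.

If $H_1QH_1^\dagger$ lacks this property, then $Q_{11}\le1/(2\rho)$. It follows that $\operatorname{Var}t\le9/(2\rho)$, so (13) holds for every $u$.

It remains to treat $\Upsilon_Q$. Put $(s_1,s_2)^T=H_1x$. Since $s_1-2s_2=2\rho t$,

$$\operatorname{Var}(s_1-2s_2\mid y_0)\le4.$$

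The smaller eigenvalue of $\Upsilon_Q$ is therefore at most $9/5$, and (11) covers its eigenvector.

Let $\alpha,\beta$ be the conditional standard deviations of $s_1,s_2$ given $y_0$. Then $|\alpha-2\beta|\le2$, and $\Upsilon_Q$ has diagonal $(1+\alpha^2,1+\beta^2)$. If $\alpha>\beta$, the dominant eigenvector was covered above. Otherwise $\alpha\le\beta\le2$, so $\operatorname{tr}\Upsilon_Q\le10$, and (11) gives $e^R\le50\rho^2$. ∎

### E. Proof of Theorem 3: Upper Bound

Let $\mu$ attain $B(H_0)$. Mark the positions of its rows and columns in the sorted list of length $2n$. Let $b_t$ be the absolute difference between the numbers of marked rows and marked columns in positions $1,\dots,t$. Then $b_0=b_{2n}=0$.

Every perfect matching of the marked rows to the marked columns has at least $b_t$ edges crossing the gap after position $t$. Call a matching *tight* if equality holds for every $t$.

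*1) Counting tight matchings:* A marked position *opens* if $b$ increases there, and *closes* if $b$ decreases. Scan from left to right. Match each closing position $t$ to any of the $b_{t-1}$ earlier open positions that are still unmatched. All of these have the opposite type. This procedure produces exactly the tight matchings, so their number is

$$\prod_{t\text{ closing}}b_{t-1}=\prod_{s\text{ opening}}b_s.\tag{14}$$

The equality holds because the path $b$ crosses each level equally often in the two directions.

*2) Edge lengths:* For an edge from $s$ to $t>s$ in a tight matching, we have $1\le b_u\le b_s+u-s$ whenever $s\le u<t$. Therefore

$$\ln\frac{t-s}{b_s}\le\ln\Big(1+\frac{t-s}{b_s}\Big)\le\sum_{u=s}^{t-1}\frac1{b_u}.$$

Exactly $b_u$ edges cross gap $u$, so the right sides sum to at most $2n$ over all edges. The product of the edge lengths is thus at most $e^{2n}$ times (14). It follows that

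$$\sum_{\nu\text{ tight}}\ \prod_{(i,j)\in\nu}\frac1{\ell_{ij}}\ge e^{-2n}.\tag{15}$$

*3) Gains:* A tight matching completes the largest possible number of edges within every initial segment. Its right endpoints, taken in order, therefore occur no later than those of $\mu$. The list value at the right endpoint of $(i,j)$ is $m_{ij}=\min(h_i,1+a_j)$. Hence $\prod_\nu m_{ij}\ge\prod_\mu m_{ij}$ for every tight $\nu$.

Moreover,

$$\frac{a_j}{1+a_j}\cdot\frac{m_{ij}}2\le\kappa_{ij}\le\frac{a_j}{1+a_j}\,m_{ij}.$$

Since $\nu$ and $\mu$ use the same columns, $|J[\nu]|\prod_\nu\kappa_{ij}\ge2^{-n}e^B$. Combining this with (5), (7) and (15) gives

$$N(v^\circ)\ge e^B\big(4e^2(1+\ln n)\big)^{-n}.$$

By Propositions 3 and 4, the loss is at most

$$n\ln(1+\ln n)+(1/e+3+\ln3+4\ln2)n.$$

The last constant is below $7.3$. ∎

### F. Proof of Theorem 3: Lower Bound

Let $n\ge4$, and put

$$L=\lfloor\tfrac12\log_2n\rfloor,\qquad r=2^L\lfloor n/2^{L+1}\rfloor.$$

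Then $n/2-\sqrt n\le r\le n/2$. For $1\le i\le r$, set

$$h_i=a_{2i-1}=a_{2i}=n^{4r-2i},$$

and let all other gains be zero. We say that columns $2i-1$ and $2i$ belong to row $i$.

*1) The direct links:* For each $\ell\in\{1,\dots,L\}$, divide rows $1,\dots,r$ into consecutive blocks of length $2^\ell$, numbered $b=1,2,\dots$. Call a row *early* if it lies in the first half of its block, and *late* otherwise. Let $S_\ell$ be the set of the $r$ columns belonging to early rows. Choose a diagonal $H_0^{(\ell)}$ with $J_{jj}=1$ on $S_\ell$ and $J_{jj}=g:=n^r$ elsewhere.

Within each block, match the rows in order to that block's columns in $S_\ell$. Every matched pair has $a_j\ge h_i\ge1$, and hence $\kappa_{ij}\ge h_i/3$. Proposition 4 gives

$$C(H_0^{(\ell)})\ge A-r\ln3,\qquad A=(n-r)\ln g+\sum_{i\le r}\ln h_i.\tag{16}$$

*2) A neglected scale:* Fix any linear scheme, and take its profile from Theorem 1(a). Put $w_i=\sum_jw_{ij}$. Let $w_i^\ell$ be the part of this sum over the columns of $S_\ell$ in the block of row $i$. Define

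$$W_\ell=\sum_{i\text{ late}}w_i^\ell.$$

A pair $(i,j)$ contributes to at most one $W_\ell$, namely at the first scale where rows $i$ and $\lceil j/2\rceil$ share a block. By (6), some $\ell$ therefore has $W_\ell\le2n/L$. Fix this $\ell$.

*3) The rate at that scale:* Set $d_j=\delta_b:=n^{r-b}$ for the columns of $S_\ell$ in block $b$, and $d_j=g$ elsewhere. Let $b(i)$ be the block of row $i$. Each block has as many rows as columns in $S_\ell$, so

$$|J+\operatorname{diag}d|\le2^ng^{n-r}\prod_{i\le r}\delta_{b(i)}.\tag{17}$$

Consider a row $i$ in block $b$, and recall that $\kappa_{ij}\le\min(h_i,a_j)$. For a column of $S_\ell$ in the same block, $\kappa_{ij}/d_j\le h_i/\delta_b$. Every other column satisfies $\kappa_{ij}/d_j\le h_i/(n\delta_b)$:

- If it is outside $S_\ell$ or in an earlier block, then $d_j\ge n\delta_b$.
- If it is in $S_\ell$ and in block $b+t$ with $t\ge1$, then $a_j\le h_in^{-2t}$ and $d_j=\delta_bn^{-t}$.

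Also $1\le h_i/(n\delta_b)$. Consequently,

$$1+\sum_j\frac{w_{ij}\kappa_{ij}}{d_j}\le\frac{h_i}{\delta_b}\left[\frac{1+w_i-w_i^\ell}{n}+w_i^\ell\right].$$

For an early row, bound the bracket by $e^{w_i}$. For each of the $r/2$ late rows, use $n\ge L$ to bound it by $L^{-1}e^{w_i+Lw_i^\ell}$. Rows beyond $r$ contribute nothing. Together with (3), (6) and (17), this gives

$$V(v,H_0^{(\ell)})\le A-\frac r2\ln L+(4+\ln2)n.$$

By (16) and Theorem 1(a), the scheme loses at least

$$\frac r2\ln L-6n=\frac n4\ln\ln n-O(n)$$

on $H_0^{(\ell)}$. The scheme was arbitrary, which proves the bound. ∎

## REFERENCES

[1] X. Tang and Y. Hua, "Optimal design of non-regenerative MIMO wireless relays," *IEEE Trans. Wireless Commun.*, vol. 6, no. 4, 2007.

[2] O. Muñoz-Medina, J. Vidal, and A. Agustín, "Linear transceiver design in nonregenerative relays with channel state information," *IEEE Trans. Signal Process.*, vol. 55, no. 6, 2007.

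[3] L. Sanguinetti, A. A. D'Amico, and Y. Rong, "A tutorial on the optimization of amplify-and-forward MIMO relay systems," *IEEE J. Sel. Areas Commun.*, vol. 30, no. 8, 2012.

[4] F. Héliot and R. Tafazolli, "Optimal energy-efficient source and relay precoder design for cooperative MIMO-AF systems," *IEEE Trans. Signal Process.*, 2018.

[5] G. Taricco, "Information rate optimization for non-regenerative MIMO relay networks with a direct link," arXiv:2104.05236, 2021.

[6] A. El Gamal, M. Mohseni, and S. Zahedi, "Bounds on capacity and minimum energy-per-bit for AWGN relay channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 4, 2006.

[7] M. Dong, M. Hajiaghayi, and B. Liang, "Optimal fixed gain linear processing for amplify-and-forward multichannel relaying," *IEEE Trans. Signal Process.*, 2012.

[8] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Approximate capacity of Gaussian relay networks," arXiv:0802.3535, 2008.

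[9] X. Jin and Y.-H. Kim, "The approximate capacity of the MIMO relay channel," arXiv:1509.01931, 2015.

[10] L. Gurvits, "Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, vol. 15, 2008.

[11] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," in *Proc. ACM STOC*, 2017; arXiv:1702.02937.

[12] A. Barvinok, "Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor," *Random Struct. Algorithms*, vol. 14, 1999.

[13] H. König, "On the best constants in the Khintchine inequality for Steinhaus variables," *Israel J. Math.*, vol. 203, 2014.

[14] A. Nikolov and M. Singh, "Maximizing determinants under partition constraints," in *Proc. ACM STOC*, 2016.

[15] S. Oveis Gharan, A. Bayesteh, and A. K. Khandani, "On the diversity–multiplexing tradeoff in multiple-relay network," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

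[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
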